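# Exact Exponents for the Hitting Time of the (1+1) EA with Constant Uniform Mutation on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The (1+1) evolutionary algorithm (EA) with uniform mutation inside the ball of volume 1 is known to need exponential time to come within distance of order $\sqrt n$ of the optimum of the SPHERE. We determine the exponent of the typical hitting time for every fitness function whose Hessian eigenvalues lie in a fixed positive interval, with no symmetry assumption. A second exponent bounds the expected hitting time from below. We prove it exact on the whole class when the target level is a sufficiently large multiple of $n$, and for every multiple on quadratics whose mean eigenvalue is at most twice the smallest. On quadratics both exponents are explicit, and the expected time can exceed the typical time by an exponential factor.**

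***Index Terms*—Computational complexity, convex geometry, evolutionary computation, relative entropy, stochastic processes.**

## I. Introduction

Precise runtime results for continuous EAs owe much to symmetry. On the SPHERE, $f(x)=|x|^2$, the future of the algorithm depends on one number, its distance to the optimum. Already on an ellipsoid, points of equal fitness can have success probabilities that differ by a factor exponential in $n$. Bounds on the one-step progress are then too coarse, and one must find out which points the algorithm actually visits.

We do this for the algorithm of the following theorem of Agapie, Agapie, Rudolph and Zbaganu.

*Theorem 1.1 ([1, Theorem 6.2]):* On the SPHERE in dimension $n>30$, consider the (1+1) EA started at distance $n$, with mutation uniform in the ball of constant radius $\sqrt{n/(2\pi e)}$. Its expected time to reach distance $\Theta(\sqrt n)$ is $\Omega(n)$ and $O(e^{cn})$.

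The radius is asymptotically that of the ball of volume 1. The proof in [1] relies on a monotonicity conjecture. Jiang, Qian and Tang [11] later raised the lower bound to an exponential one, again on the SPHERE. Other analyses of constant mutation treat the SPHERE [2], the RIDGE [3], or dimension one [7]. The results of [4], [9], [10], [14], some of which cover general strongly convex landscapes, concern adaptive step sizes. We know of no earlier determination of the exponent for constant mutation on a non-spherical quadratic, or on a general convex function.

Our approach draws on the following ideas.

1) Kannan, Lovász and Simonovits [12], for the local conductance of a convex body and the *speedy walk*, including its stationary law and stationary mean waiting time.
2) Ascolani, Lavenant and Zanella [5], for the entropy factorization quoted as Theorem 2.1.
3) Marton [13], for bounding the probability of an event by conditioning on it and estimating relative entropy.
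4) Franz and Parisi [8], for the physical picture of slow dynamics as a succession of constrained equilibria.

Let the Hessian eigenvalues of $f$ lie in a fixed interval $[\alpha,L]\subset(0,\infty)$, let $\min f=0$, and let $T$ be the hitting time of $\{f\le\varepsilon n\}$ for a fixed $\varepsilon>0$. The boundary of this set is at distance $\Theta(\sqrt n)$ from the optimum. Section II defines two numbers $\Lambda_0^*\le\Lambda_1^*$, both of order $n$, from the geometry of the level sets. We prove three things.

1) For every such $f$ and $\varepsilon$, with probability $1-O(1/n)$,
$$\ln T=\Lambda_0^*+O(\sqrt{n\ln n}).$$
2) If $\varepsilon\ge\varepsilon_0(\alpha,L)$, or if $f$ is a quadratic whose mean eigenvalue is at most twice the smallest, then
$$\ln E(T)=\Lambda_1^*+O(\sqrt n\ln^2n).$$
In the remaining cases we prove only the lower bound.
3) For all quadratics in the class, both exponents have explicit formulas, and their difference can be linear in $n$.

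Section II introduces the model, and Section III collects volume estimates. Section IV shows that the successful iterations reach an equilibrium. Section V verifies the condition needed for the upper bound on $E(T)$. Section VI contains the main theorems, and Section VII concludes.

## II. Typical Versus Expected Waiting Time

We assume the following throughout.

| | |
|---|---|
| $H$: | $f\in C^2(\mathbb R^n)$, $f(0)=\min f=0$, and all eigenvalues of $\nabla^2f(x)$ lie in $[\alpha,L]$ for all $x$. |

Standard consequences are
$$\tfrac\alpha2|x|^2\le f(x)\le\tfrac L2|x|^2,\qquad 2\alpha f\le|\nabla f|^2\le2Lf. \tag{1}$$
In particular, $\sqrt f$ is $\sqrt{L/2}$-Lipschitz.

Let $B$ be the centered ball of volume 1. Its radius satisfies $r^2\sim n/(2\pi e)$. The EA starts at any $P_0$ with $|P_0|=n$. At iteration $t$ it draws $Z$ uniformly in $B$, moves to $P_t+Z$ if $f(P_t+Z)\le f(P_t)$, and stays otherwise. Put $T=\min\{t: f(P_t)\le\varepsilon n\}$.

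| Symbol | Interpretation |
|---|---|
| $K_s=\{f\le s\}$, $V(s)=\operatorname{vol}K_s$ | level set and its volume |
| $\Sigma_s=\{s-1<f\le s\}$ | unit layer |
| $\ell_s(x)=\operatorname{vol}(K_s\cap(x+B))$ | probability that a mutant of $x$ lies in $K_s$ |
| $p(x)=\ell_{f(x)}(x)$ | success probability |
| $Q(s)=\int_{K_s}\ell_s$ | volume of the pairs in $K_s^2$ at distance at most $r$ |
| $\pi_s(dx)=1_{K_s}(x)\ell_s(x)\,dx/Q(s)$ | stationary law of the speedy walk in $K_s$ |
| $\nu(dx)=p(x)\,dx/Q(f(x))$ | reference measure across levels |

The successive accepted points form the *jump chain* $(X_k)$. From $x$ it moves to a uniform point of $K_{f(x)}\cap(x+B)$. Given this chain, the waiting times of the EA are independent and geometric, with means $1/p(X_k)$.

*Definition 1:* Set
$$\Lambda_0(s)=\int\ln\frac1{\ell_s}\,d\pi_s,\qquad \Lambda_1(s)=\ln\int\frac{d\pi_s}{\ell_s}=\ln\frac{V(s)}{Q(s)},\qquad \Lambda_i^*=\sup_{s\ge\varepsilon n}\Lambda_i(s).$$

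Jensen's inequality gives $0\le\Lambda_0\le\Lambda_1$.

Positive constants $c_0,C_0$ depend only on $\alpha,L$, while $c,C$ may also depend on $\varepsilon$. All four may change from line to line. The dimension is large in terms of $\alpha,L,\varepsilon$. We write $h$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy.

We use Prékopa's theorem that marginals of log-concave functions are log-concave [15]. We also use three standard facts [6] about a law $G$ on $\mathbb R^d$ with density $e^{-U}$, where $U-a|x|^2/2$ is convex and $a>0$.

- *Concentration:* $E\,e^{u(\varphi-E\varphi)}\le e^{u^2/(2a)}$ for 1-Lipschitz $\varphi$.
- *Second moments:* $\operatorname{Var}\varphi\le E|\nabla\varphi|^2/a$, and the mean square distance to the mode is at most $d/a$.
- *Talagrand's inequality:* any law $P$ can be coupled with $G$ at mean square distance at most $2D(P\|G)/a$.

Finally, we need the two-block case of the main inequality of [5].

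*Theorem 2.1 ([5]):* Let $\Gamma$ have density $e^{-U}$ on $\mathbb R^n\times\mathbb R^n$, with the eigenvalues of $\nabla^2U$ in $[a,a']$, $a>0$. If $(X,Y)$ has law $P$ and $D(P\|\Gamma)<\infty$, then
$$D(P\|\Gamma)\le\frac{a'}a\Big[E\,D(P_{Y|X}\|\Gamma_{Y|X})+E\,D(P_{X|Y}\|\Gamma_{X|Y})\Big].$$

## III. Volumes of Level Sets

For convex constraints, the Chernoff bound on a volume loses only a polynomial factor.

*Lemma 1:* Let $g_1,\dots,g_k\ge0$ be convex on $\mathbb R^d$, and let $v(s)=\operatorname{vol}\{g_j\le s_j\ \forall j\}$ be finite. Let $b$ be a supergradient of the concave function $\ln v$ at an interior point $s$ of $\{v>0\}$, and put $U=\sum b_j(g_j-s_j)$. Then
$$v(s)\le\int e^{-U}\le4e^k(b\cdot s+2d+1)^k\,v(s).$$

*Proof:* Since $v$ is nondecreasing, $b\ge0$, which gives the first inequality.

For positive integers $i_j$, consider the cell $\{i_j-1\le b_jg_j\le i_j\ \forall j\}$. The supergradient inequality bounds its volume by $v(s)\exp(\sum i_j-b\cdot s)$. (If $b_j=0$, let the $j$th argument of $v$ tend to infinity.) So each cell contributes at most $e^kv(s)$ to the integral. At most $(b\cdot s+2d+1)^k$ cells cover $\{U\le2d\}$. This convex set has finite positive volume, so it is bounded, and $\int e^{-U}<\infty$.

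Take $y_0$ with $U(y_0)\le0$. From $U((y+y_0)/2)\le U(y)/2$ we get $\int e^{-U/2}\le2^d\int e^{-U}$. Hence $\{U>2d\}$ carries at most a fraction $(2/e)^d\le3/4$ of the integral. ■

*Lemma 2:* The functions $\ln V$ and $\ln Q$ are concave, and their one-sided derivatives satisfy
$$c_0n/s\le(\ln V)'(s)\le n/s,\qquad0\le(\ln Q)'(s)\le2n/s.$$

*Proof:* Concavity follows from Prékopa's theorem. For $a\le1$ we have $aK_s\subset K_{as}$, so $V(as)\ge a^nV(s)$ and $Q(as)\ge a^{2n}Q(s)$. By (1), $x\cdot\nabla f\le\kappa f$ with $\kappa=2\sqrt{L/\alpha}$. Thus $V(a^\kappa s)\ge a^nV(s)$ for $a\ge1$. ■

### A. Far from the Optimum

*Lemma 3:* There are $c_1,C_1>0$, depending only on $\alpha,L$, such that the following hold for $q=f(x)/n>0$.

1) $p(x)\le2e^{-c_1n/(1+q)}$, and $\ell_t(x)\ge1/2$ for $t\ge f(x)+Lr^2/2$.
2) If $q\ge C_1$ and $Z$ is uniform in $B$ or in $2B$, then $P\{f(x+Z)\le f(x)-1\}\ge e^{-C_1n/q}/(2n)$.

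*Proof:* In a ball of radius $\rho$, consider the cap at distance $u$ from the center. It lies in a ball of radius $\sqrt{\rho^2-u^2}$, so its relative volume is at most $e^{-nu^2/(2\rho^2)}$. If $u\le\rho/2$, the inscribed cone shows that its relative volume is at least $e^{-nu^2/\rho^2}/(2n)$.

A success requires $\nabla f(x)\cdot Z\le-\alpha|Z|^2/2$. Then either $|Z|\le r/2$, which has probability $2^{-n}$, or $Z$ lies in a cap with $u=\alpha r^2/(8|\nabla f(x)|)$. By (1), this gives the bound on $p$.

In the other direction, $f(x+Z)\le f(x)+\nabla f(x)\cdot Z+L\rho^2/2$. A half-ball gives the bound on $\ell_t$. The cap with $u=(L\rho^2/2+1)/|\nabla f(x)|$ gives part 2, since $u^2/\rho^2\le C_0/q$. ■

### B. Close to the Optimum

Fix $M>\varepsilon$. In this subsection $c,C$ may depend on $M$, which Lemma 6 will choose in terms of $\alpha,L,\varepsilon$. Put
$$W=\{\varepsilon n<f\le Mn\},\qquad W^+=\{\varepsilon n/2\le f\le2Mn\}.$$
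For $\beta>0$ and $\lambda\ge0$ let
$$I(x;\beta,\lambda)=\int\exp\Big(-\beta[f(y)-f(x)]-\tfrac\lambda2\big[|y-x|^2-r^2\big]\Big)dy,$$
and let $G_x^{\beta,\lambda}$ be the law with density proportional to the integrand. The Chernoff bound reads
$$\ell_t(x)\le e^{\beta(t-f(x))}I(x;\beta,\lambda). \tag{2}$$

*Lemma 4:*

1) On the convex set $\{(x,s): f(x)\le s+1,\ \varepsilon n/4\le s\le3Mn\}$ we have $\ell_s(x)\ge e^{-Cn}$ and
$$|\ln\ell_s(x)-\ln\ell_t(y)|\le C|s-t|+C\sqrt n\,|x-y|.$$
In particular, $\ln p$ is $C\sqrt n$-Lipschitz on $W^+$.
2) For $x\in W^+$ and $q=f(x)/n$,
$$P_x\{f(x)-f(X_1)\ge u\}\le e^{-c_0u/(1+q)},\qquad P_x\{f(x)-f(X_1)\ge1\}\ge c.$$
3) Each $x\in W^+$ has *multipliers* $\beta(x)\in[c,C]$ and $\lambda(x)\in[0,C]$, both multiples of $1/n$, with $I(x;\beta(x),\lambda(x))\le Cn^2p(x)$.

*Proof:* The function $v(x,s,\rho)=\operatorname{vol}\{y: f(y)\le s,\ |y-x|^2/2\le\rho\}$ is jointly log-concave. For a small constant $\eta$, the point $(1-\eta)x$ is within $r/4$ of $x$ and has fitness at most $s-cn$. A ball of radius $c\sqrt n$ around it shows that $|\ln v|\le Cn$ on a neighborhood of $(x,s,r^2/2)$, of size $c\sqrt n$ in $x$ and $cn$ in $s,\rho$. By concavity, the supergradients of $\ln v$ at $(x,s,r^2/2)$ are $O(\sqrt n)$ in $x$ and $O(1)$ in $s,\rho$. This proves part 1.

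By concavity and Lemma 3, every slope of $s\mapsto\ln\ell_s(x)$ at $s=f(x)$ is at least
$$\frac{c_1n/(1+q)-\ln4}{Lr^2/2}\ge\frac{c_0}{1+q}.$$
The probability of gaining at least $u$ is $\ell_{f(x)-u}(x)/p(x)$. Part 2 follows from this slope bound and part 1.

For part 3, take a Borel choice of supergradient of $\ln v(x,\cdot,\cdot)$ at $(f(x),r^2/2)$ and apply Lemma 1. Rounding both coordinates up to multiples of $1/n$ multiplies $I$ by at most $e^{f(x)/n+r^2/(2n)}\le C$. ■

By Lemmas 2 and 4, the densities of $\nu$ and $\pi_s$ agree within a factor $e^{Cd}$ on any layer $\{s-d<f\le s\}\subset W^+$. In particular, $\nu(W^+)\le Cn$.

*Lemma 5:* Let $\varepsilon n/2\le s\le t\le2Mn$, and let $\varphi$ be 1-Lipschitz on $K_s$. Then, for $u\ge0$,
$$\pi_s\Big\{\Big|\varphi-\int\varphi\,d\pi_s\Big|\ge u\Big\}\le Ce^{-cu^2}, \tag{3}$$
$$|\Lambda_0(t)-\Lambda_0(s)|\le C\sqrt{n(1+t-s)}, \tag{4}$$
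$$\nu\{x\in W^+:|\ln p(x)+\Lambda_0(f(x))|\ge u\}\le Cn\,e^{-cu^2/n}. \tag{5}$$
Moreover, $\Lambda_0(\varepsilon n)\ge c_1n/(1+\varepsilon)-C\sqrt n$.

*Proof:* Write $Q(s)=\int_B\operatorname{vol}\{y: y\pm z/2\in K_s\}\,dz$. For $|z|\ge r/2$, such a midpoint $y$ has $f(y)\le s-\alpha r^2/32$. Lemma 2 gives
$$Q(s)\le2^{-n}V(s)+V(s-\alpha r^2/32)\le e^{-cn}V(s).$$
The log-concave function $a\mapsto\int_{K_a}\ell_s$ equals $Q(s)$ at $a=s$ and $V(s)$ at $a=s+Cn$. Its logarithmic slope at $s$ is therefore at least $c$, so $\pi_s\{f\le s-u\}\le e^{-cu}$.

It follows that $\pi_s(\Sigma_s)\ge1-e^{-c}$ and $\int e^{c(s-f)/2}d\pi_s\le2$. Hence $\pi_s\le2\pi'$, where $\pi'$ is the probability measure proportional to $e^{-cf/2}\pi_s$. This measure is strongly log-concave, and its concentration gives (3).

Next, $\pi_s\le e^{C(t-s)}\pi_t$. Applying (3) to $\ln\ell_t$ and integrating the tail yields
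$$\int|\ln\ell_t+\Lambda_0(t)|\,d\pi_s\le C\sqrt{n(1+t-s)}.$$
Since $|\ln\ell_t-\ln\ell_s|\le C(t-s)$ on $K_s$ and $t-s\le Cn$, (4) follows. To obtain (5), cover $W^+$ by $O(n)$ unit layers and use (3) and (4) on each.

Finally, by (3), some $x\in\Sigma_{\varepsilon n}$ satisfies $|\ln p(x)+\Lambda_0(\varepsilon n)|\le C\sqrt n$. Lemma 3 gives the last claim. ■

### C. Passing from One Region to the Other

Let $\Pi=\sup\{1/p(x): f(x)\ge\varepsilon n\}$. Lemmas 3 and 4 give $cn\le\ln\Pi\le C_*n$, where $C_*$ depends only on $\alpha$, $L$ and $\min(\varepsilon,1)$. The log-concave function $\ell_s$ attains its minimum over $K_s$ on the boundary, so
$$\Lambda_1(s)\le\sup_{f(x)=s}\ln\frac1{p(x)}. \tag{6}$$

Put $N=\lceil\sqrt n\rceil$ and $M_1=(1+\varepsilon)\max\{2,C_1,2C_1/c_1\}$. Let $T_1$ be the number of iterations with $f(P_t)>M_1n$. For the actual run, index the jump chain so that $X_0$ is its first point in $K_{Mn}$, and put $\tau=\min\{k: f(X_k)\le\varepsilon n\}$.

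*Lemma 6:* Both suprema in Definition 1 may be restricted to $[\varepsilon n,M_1n]$, and $E(T_1)\le e^{\Lambda_0^*}$. One can choose $M\ge2M_1$ so that
$$P\{f(X_N)\le M_1n\}\le\frac1{n\Pi},\qquad E(\tau)\le Cn, \tag{7}$$
and $f(X_0)\ge2M_1n$. If $\varepsilon\ge1$, this choice satisfies $M\le C_0\varepsilon$.

*Proof:* Above level $M_1n$, a gain of at least 1 takes expected time at most $2ne^{c_1n/(2+2\varepsilon)}$, by Lemma 3. At most $Ln^2/2$ such gains can occur. Together with (6) and the last claim of Lemma 5, this proves the first sentence.

A step changes $\sqrt f$ by at most $C_0\sqrt n$, so it changes $n+f$ by at most a factor $C_0$. The decrease of $n\ln(n+f)$ in a step from $x$ is thus at most $C_0/(1+q)$ times the gain in fitness. By Lemma 4, for a small enough $c_0$, the process $2^{-k}(n+f(X_k))^{-c_0n}$, stopped on entering $K_{M_1n}$, is a supermartingale. Also $n+f(X_0)\ge(1+M)n/C_0$. Therefore
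$$P\{f(X_N)\le M_1n\}\le2^N\Big(\frac{C_0(1+M_1)}{1+M}\Big)^{c_0n}.$$
Take $(1+M)/(1+M_1)$ large in terms of $\alpha,L,C_*$. The bound on $E(\tau)$ follows from part 2 of Lemma 4. ■

## IV. The Successful Iterations Reach Equilibrium

Call a random pair $(X,Y)$ *admissible* if it has a bounded density and, almost surely, $X,Y\in W^+$, $|X-Y|\le r$ and $f(Y)\le f(X)$. Define
$$J(X)=-h(X)-E\ln p(X)+E\ln Q(f(X)),\qquad\delta=E\ln p(X)-h(Y|X).$$
Here $J(X)$ is the relative entropy of the law of $X$ with respect to $\nu$. The number $\delta\ge0$ is the mean relative entropy of the transition $X\to Y$ with respect to that of the jump chain.

*Proposition 1:* There are $c\in(0,1)$ and $C$ such that every admissible pair satisfies
$$J(Y)\le(1-c)J(X)+C\delta+C\ln n.$$

*Proof:* Put
$$\delta'=E\ln p(Y)-h(X|Y),\qquad\Delta=E[f(X)-f(Y)],$$
$$R=E\ln Q(f(X))-h(X,Y)=J(X)+\delta.$$
The main task is to prove, for a constant $C_2\ge2$, that
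$$R\le C_2(\delta+\delta')+C(\Delta+\ln n). \tag{8}$$
In Steps 1–3 we assume that the multipliers of $X$ are almost surely $(\beta_1,\lambda_1)$ and those of $Y$ are almost surely $(\beta_2,\lambda_2)$.

*Step 1: Comparison with smooth kernels.* Let $\sigma=E(r^2-|X-Y|^2)/2\ge0$, and put
$$D_1=E\,D(P_{Y|X}\|G_X^{\beta_1,\lambda_1}),\qquad D_2=E\,D(P_{X|Y}\|G_Y^{\beta_2,\lambda_2}).$$
By the definition of these kernels,
$$D_1=-h(Y|X)+E\ln I(X;\beta_1,\lambda_1)-\beta_1\Delta-\lambda_1\sigma,$$
$$D_2=-h(X|Y)+E\ln I(Y;\beta_2,\lambda_2)+\beta_2\Delta-\lambda_2\sigma.$$
Part 3 of Lemma 4 gives
$$D_1+D_2+\beta_1\Delta+(\lambda_1+\lambda_2)\sigma\le\omega:=\delta+\delta'+C(\Delta+\ln n). \tag{9}$$

*Step 2: The two values of $\lambda$ are close.* By Talagrand's inequality there is $Y'$, with law $G_X^{\beta_1,\lambda_1}$ given $X$, such that $E|Y-Y'|^2\le C\omega$. Likewise there is $X'$, with law $G_Y^{\beta_2,\lambda_2}$ given $Y$, such that $E|X-X'|^2\le C\omega$. Since $|X|,|Y|\le C\sqrt n$, every $\varphi$ with $|\nabla\varphi(x,y)|\le C(|x|+|y|)$ satisfies
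$$|E\varphi(X,Y')-E\varphi(X,Y)|+|E\varphi(X',Y)-E\varphi(X,Y)|\le C(\sqrt{n\omega}+\omega). \tag{10}$$
Apply this to
$$\varphi(x,y)=\big[\beta_1\nabla f(y)+\lambda_1(y-x)\big]\cdot\big[\beta_2\nabla f(x)+\lambda_2(x-y)\big].$$
Integration by parts in $y$ gives $E\varphi(X,Y')=-\lambda_2n$. Integration by parts in $x$ gives $E\varphi(X',Y)=-\lambda_1n$. Since the multipliers are bounded,
$$|\lambda_1-\lambda_2|\le C\min\{1,\sqrt{\omega/n}\}. \tag{11}$$

*Step 3: A common Gibbs law.* Let $\lambda=\min(\lambda_1,\lambda_2)$. We claim that $D_1,D_2$ remain $O(\omega)$ when $\lambda_1,\lambda_2$ are replaced by $\lambda$.

Suppose $\lambda=\lambda_1$; the other case is the same with the variables exchanged. The second derivative in $\lambda$ of $\ln I(y;\beta_2,\lambda)$ is the variance of $|x-y|^2/2$ under $G_y^{\beta_2,\lambda}$. The mode of this law lies in $K_{f(y)}$, so the second-moment bounds make this variance at most $Cn$. By Taylor's formula, the replacement increases $D_2$ by at most
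$$\tfrac12(\lambda_2-\lambda_1)\big(E|X'-Y|^2-E|X-Y|^2\big)+Cn(\lambda_2-\lambda_1)^2.$$
This is at most $C\omega$ by (10) and (11), proving the claim.

The new kernels are the conditional laws of
$$\Gamma(dx,dy)=Z_\Gamma^{-1}e^{-\beta_2f(x)-\beta_1f(y)-\lambda|x-y|^2/2}\,dx\,dy.$$
Theorem 2.1 gives $D(P_{X,Y}\|\Gamma)\le C\omega$. For every $s$ we have $Q(s)\le Z_\Gamma e^{(\beta_1+\beta_2)s+\lambda r^2/2}$. Hence, by (9),
$$R\le D(P_{X,Y}\|\Gamma)+\beta_1\Delta+\lambda\sigma\le C\omega,$$
which is (8).

*Step 4: General pairs.* The four multipliers take at most $Cn^4$ joint values. Conditioning on them lowers each of $h(X,Y)$, $h(Y|X)$ and $h(X|Y)$ by an amount between $0$ and $C\ln n$. Averaging (8) over these values therefore proves it in general.

Since $Q$ is increasing,
$$\delta'=E\ln Q(f(Y))-h(X,Y)-J(Y)\le R-J(Y).$$
Together with (8), this gives $J(Y)\le(1-1/C_2)R+\delta+C(\Delta+\ln n)$. Finally, $\Delta\le C(\delta+1)$, by part 2 of Lemma 4 and the entropy inequality $E_P\varphi\le D(P\|G)+\ln E_Ge^\varphi$. ■

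### A. Typical Waiting Time

Start the jump chain at $x\in W^+$. Let $P'$ be another law for $(X_1,\dots,X_m)$, carried by paths in $W^+$, with bounded density and relative entropy $D$ with respect to the true law. Compute $J_k=J(X_k)$ and $\delta_k=E'\ln p(X_k)-h(X_{k+1}|X_k)$ under $P'$. The chain rule, Lemma 4 and Jensen's inequality give, respectively,
$$\sum_{k<m}\delta_k\le D,\qquad J_1\le\delta_0+Cn,\qquad J_k\ge-\ln\nu(S)\ \text{ if }P'\{X_k\in S\}=1. \tag{12}$$
In particular, $J_k\ge-C\ln n$.

*Proposition 2:* There is $N_0=\lceil C\ln n\rceil$ such that, for all $x\in W^+$ and all Borel sets $S\subset W^+$,
$$P_x\{X_{N_0}\in S\}\le n\,\nu(S)^c.$$

*Proof:* Assume the probability is positive, and let $P'$ be the law conditioned on this event. Then $D=-\ln P_x\{X_{N_0}\in S\}$. Iterating Proposition 1 and using (12), we obtain
$$-\ln\nu(S)\le J_{N_0}\le(1-c)^{N_0-1}Cn+C(D+\ln n).$$
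Choose $N_0$ to make the first term at most 1, and rearrange. ■

### B. Expected Waiting Time

The expectation can be dominated by exponentially rare points, so we must show that the chain reaches them often enough.

*Proposition 3:* For every $x\in W$,
$$E_x\Big[\frac{1\{f(X_{2N_0})>f(x)-\sqrt n\}}{p(X_{2N_0})}\Big]\ge\exp\big(\Lambda_1(f(x))-C\sqrt n\ln^2n\big).$$

*Proof:* We join a forward path to a reversed path, then deform the result into a path of decreasing fitness.

Let $\Phi_t$ be the flow of $-\nabla f/|\nabla f|^2$, which lowers $f$ at unit rate. Put $w=\sqrt{n\ln n}$ and $t_0=C_3w$, with $C_3$ chosen in Step 3. Let $x_0=\Phi_{-t_0}(x)$ and $s=f(x_0)$. The constants of Steps 1 and 2 do not depend on $C_3$.

*Step 1: Two chains nearly meet.* Let $\kappa(y,z)$ be the $N_0$-step transition density, defined pointwise as the integral over the intermediate points. Let $\Sigma'=\{s-d<f\le s\}$ with $d=C\ln n$. By Lemma 4 and Markov's inequality, we can choose $d$ so that $P_y\{X_{N_0}\in\Sigma'\}\ge3/4$ for all $y\in\Sigma_s$. Define
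$$S_y=\{z\in\Sigma':\kappa(y,z)\ge n^{-2}p(z)/Q(s)\}.$$
The chain ends in $\Sigma'\setminus S_y$ with probability at most $n^{-2}\nu(W^+)\le1/4$. So it ends in $S_y$ with probability at least $1/2$. Proposition 2 gives $\nu(S_y)\ge n^{-C}$, and hence $\pi_s(S_y)\ge n^{-C}$.

Apply (3) to the distance from $S_{x_0}$. This function vanishes on a set of measure at least $n^{-C}$, so its mean is $O(\sqrt{\ln n})$. For a suitable $\eta=C\sqrt{\ln n}$, the set
$$S_y'=\{z\in S_y:\operatorname{dist}(z,S_{x_0})<\eta\}$$
therefore carries at least half of $\pi_s(S_y)$. Consequently, $\int_{S'_y}p\ge n^{-C}Q(s)$.

*Step 2: Joining the paths.* Let $\mathcal P$ consist of the paths $x_0,x_1,\dots,x_{2N_0}$ in $\Sigma'$ with steps of length at most $r+\eta$ and with $x_{2N_0}\in\Sigma_s$. Put
$$A=\int_{\mathcal P}\ \prod_{k=0}^{2N_0}\frac1{p(x_k)}\ dx_1\cdots dx_{2N_0}.$$
Fix $x_{2N_0}=y$ and $x_{N_0}=z\in S'_y$, and choose $z'\in S_{x_0}$ within $\eta$ of $z$.

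For the first half, use the true paths from $x_0$ to $z'$ with their endpoint replaced by $z$. They contribute $\kappa(x_0,z')\ge e^{-Cw}p(z)/Q(s)$, because $\ln p$ is $C\sqrt n$-Lipschitz. For the second half, use the reversals of the true paths from $y$ to $z$. They contribute $\kappa(y,z)$. The remaining factor is $1/p(z)$. Since $\operatorname{vol}\Sigma_s\ge cV(s)$ by Lemma 2,
$$A\ge e^{-Cw}\int_{\Sigma_s}\int_{S'_y}\frac{p(z)}{Q(s)^2}\,dz\,dy\ge e^{\Lambda_1(s)-Cw}. \tag{13}$$

*Step 3: Deformation.* Replace $x_k$ by $x_k'=\Phi_{t_0+kd}(x_k)$. Then $x'_0=x$, the fitness strictly decreases along the new path, and $f(x'_{2N_0})\ge f(x)-C\ln^2n$.

To check the step lengths, let $a,a'\in W^+$ satisfy $|f(a)-f(a')|\le d$ and $|a-a'|\ge r/2$. Strong convexity gives
$$(a-a')\cdot\nabla f(a)\ge\alpha r^2/8-d\ge cn,$$
and the same holds with $a,a'$ exchanged. As $|\nabla f|^2\le Cn$, the flow decreases $|a-a'|^2$ at rate at least $c$. The speed of the flow is at most $C/\sqrt n$, so flowing one point for an extra time $d$ adds at most $Cd$ to the squared distance. Thus
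$$|x'_{k+1}-x'_k|^2\le\max\{r^2/4,\ (r+\eta)^2-ct_0\}+Cd.$$
This is at most $r^2$ when $C_3$ is large, because $r\eta=O(w)$. The new path is therefore a possible path of the jump chain.

On $W^+$ the divergence of the vector field is at most $(n+2)L/|\nabla f|^2\le C$ in absolute value. All flow times are $O(w)$. So each Jacobian, and each ratio $p(x'_k)/p(x_k)$, is $e^{O(w)}$. The deformation is injective, and a change of variables shows that the required expectation is at least $e^{-CN_0w}A$. Now use (13) and $|\Lambda_1(s)-\Lambda_1(f(x))|\le Cw$, which follows from Lemma 2. ■

For the upper bound we must control arrivals from much higher levels.

*Definition 2:* A point $x\in W$ is *regular* if
$$\frac{\ell_t(x)}{p(x)}\le n^3\,\frac{Q(t)}{Q(f(x))}\qquad\text{for all }t\ge f(x).$$
Let $\mathcal I$ be the set of points of $W$ that are not regular.

*Proposition 4:* Suppose $\nu(\mathcal I)\le\Pi^{-3}$, and let $\Psi=1_W/p$. For every $x\in W$,
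$$E_x\Psi(X_N)\le\exp(\Lambda_1^*+C\sqrt n\ln n).$$

*Proof:* Consider an admissible pair in $W$. Conditioning on $\lceil f(X)\rceil$ gives $h(X|Y)\le E\ln\ell_{\lceil f(X)\rceil}(Y)+C\ln n$. Also $h(X|Y)\le\ln\operatorname{vol}B=0$. Substitute these bounds into
$$J(Y)=-h(X,Y)+h(X|Y)-E\ln p(Y)+E\ln Q(f(Y)).$$
We obtain
$$J(Y)\le J(X)+\delta+\begin{cases}C\ln n&\text{if $Y$ is almost surely regular},\\ \ln\Pi&\text{in every case}.\end{cases} \tag{14}$$

There are $2^N$ possible patterns of regular and irregular points along $X_1,\dots,X_N$. Let $\mathcal A$ be the pattern event that maximizes $a=E_x[\Psi(X_N)1_{\mathcal A}]$. It suffices to bound $a$, and we may assume $a\ge1$. Let $P'$ have density $\Psi(X_N)1_{\mathcal A}/a$. Then
$$\ln a=E'\ln\Psi(X_N)-D,\qquad\text{so}\qquad D\le\ln\Pi\le Cn.$$

Summing Proposition 1 and using (12) gives $\sum_{k=1}^{N-1}J_k\le Cn$. Hence $J_j\le C\sqrt n$ for some $j<N$. If the pattern had a first irregular index $k>j$, then (12) and (14) would give
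$$3\ln\Pi\le J_k\le J_j+D+\ln\Pi+CN\ln n\le2\ln\Pi+C\sqrt n\ln n.$$
This contradicts $\ln\Pi\ge cn$.

All indices after $j$ are therefore regular, and (14) yields $J_N\le D+C\sqrt n\ln n$. By Jensen's inequality,
$$\ln a\le E'\ln\Psi(X_N)-J_N+C\sqrt n\ln n\le\ln\int\Psi\,d\nu+C\sqrt n\ln n.$$
Summing over unit layers gives $\int\Psi\,d\nu=\int_Wdx/Q(f(x))\le Cne^{\Lambda_1^*}$. ■

## V. Regular Points

We verify the assumption of Proposition 4 in two situations.

### A. Quadratic Functions

*Lemma 7:* Let $f(x)=\frac12\sum a_ix_i^2$. Then $\Lambda_1$ is nonincreasing. If $\frac1n\sum a_i\le2\min_ia_i$, every point of $W$ is regular.

*Proof:* We have $Q(s)/V(s)=P\{U+Z/\sqrt s\in K_1\}$, where $U$ and $Z$ are independent and uniform in $K_1$ and $B$. By convexity, this increases with $s$. Thus $\Lambda_1$ is nonincreasing, and $Q(t)/Q(s)\ge(t/s)^{n/2}$ for $t\ge s$.

Let $s=f(x)$, let $(\beta,\lambda)$ be the multipliers of $x$, and put $\psi(\gamma)=\ln I(x;\gamma,\lambda)$. With $\mu_i=\lambda/(\lambda+\gamma a_i)$, a Gaussian computation gives
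$$-\psi'(\gamma)=\frac12\sum\mu_i^2a_ix_i^2+\frac1{2\gamma}\sum(1-\mu_i)-s.$$
Let $\mu=\max\mu_i$. By Jensen's inequality and the assumption,
$$\frac1n\sum\mu_i\ge\frac{\lambda}{\lambda+2\gamma\min a_i}\ge\mu^2.$$
Hence $-\psi'(\gamma)\le(1-\mu^2)(\frac n{2\gamma}-s)\le(\frac n{2\gamma}-s)_+$. Using (2) with parameter $\min\{\beta,n/(2t)\}$, we get
$$\ln\ell_t(x)\le\psi(\beta)+\frac{n(t-s)}{2t}+\int_{n/(2t)}^{n/(2s)}\Big(\frac n{2\gamma}-s\Big)d\gamma=\psi(\beta)+\frac n2\ln\frac ts.$$
Since $e^{\psi(\beta)}\le Cn^2p(x)$, the point is regular. ■

### B. General Functions

*Lemma 8:* There is $\varepsilon_0=\varepsilon_0(\alpha,L)$ such that $\nu(\mathcal I)\le\Pi^{-3}$ whenever $\varepsilon\ge\varepsilon_0$.

*Proof:* Take $\varepsilon$ large in terms of $\alpha,L$. By (1) and Lemmas 3 and 6, $c_0\varepsilon n\le|\nabla f|^2\le C_0\varepsilon n$ on $W$, and $\ln\Pi\le C_0n/\varepsilon$.

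*Step 1: Slopes.* For $x\in W$ write $v(\rho)=v(x,f(x),\rho)$, as in Lemma 4, and take $\rho=r^2/2$. A homothety at $x$ gives $v(\rho/4)\ge2^{-n}v(\rho)$. Lemma 3 for $2B$ gives $v(4\rho)\ge e^{n/2}\ge e^{n/2}v(\rho)$. By concavity, $c_0\le\lambda(x)\le C_0$.

Fix a layer $\Sigma_s\subset W$. Put $t_1=s+Lr^2/2$ and $t_2=t_1+C_4n$, and let $b$ be the right derivative of $\ln V$ at $t_2$. For $\varepsilon\ge C_4$, Lemma 2 gives $c_0/\varepsilon\le b\le1/\varepsilon$. By concavity and (6), every slope of $\ln Q$ on $(0,t_1]$ is at least
$$\frac{\ln Q(t_2)-\ln Q(t_1)}{C_4n}\ge b-\frac{C_0}{C_4\varepsilon}\ge0.9\,b, \tag{15}$$
once $C_4=C_4(\alpha,L)$ is large enough.

For $\lambda\in[c_0,C_0]$, let $Z$ be a centered Gaussian vector with independent coordinates of variance $1/\lambda$. Define
$$g(x)=Ef(x+Z)-f(x),\qquad S_\lambda=\{x\in\Sigma_s:\lambda g(x)>0.6\,b|\nabla f(x)|^2\}.$$

*Step 2: A point $x\in\Sigma_s$ outside $S_{\lambda(x)}$ is regular.* Let $\lambda=\lambda(x)$ and $\psi(\gamma)=\ln E\,e^{-\gamma[f(x+Z)-f(x)]}$. This convex function differs from $\ln I(x;\gamma,\lambda)$ by a constant.

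The remainder $R(z)=f(x+z)-f(x)-\nabla f(x)\cdot z$ satisfies $H$, and $ER(Z)=g(x)$. For $0\le\gamma\le b$, shifting the Gaussian by $a=\gamma\nabla f(x)/\lambda$ gives
$$\psi(\gamma)=\frac{\gamma^2|\nabla f(x)|^2}{2\lambda}+\ln E\,e^{-\gamma R(Z-a)}.$$
Here $|a|\le C_0\sqrt{n/\varepsilon}$, so $|ER(Z-a)-g(x)|\le C_0n/\sqrt\varepsilon$.

The variable $U=\sqrt{R(Z-a)}$ is a $C_0$-Lipschitz function of $Z$. Its mean $u$ satisfies $u^2\le C_0n$ and $0\le EU^2-u^2\le C_0$. Jensen's inequality, the bound $U^2\ge2uU-u^2$ and Gaussian concentration give
$$-\gamma EU^2\le\ln E\,e^{-\gamma U^2}\le-\gamma u^2+C_0\gamma^2u^2.$$
Therefore
$$\Big|\psi(\gamma)-\frac{\gamma^2|\nabla f(x)|^2}{2\lambda}+\gamma g(x)\Big|\le C_0n\varepsilon^{-3/2}.$$
For $x\notin S_\lambda$ it follows that
$$\psi(0.9b)-\psi(0.7b)\ge\frac{0.04\,b^2|\nabla f(x)|^2}\lambda-C_0n\varepsilon^{-3/2}\ge\frac{c_0n}\varepsilon-C_0n\varepsilon^{-3/2}>0.$$

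So $\psi$ increases beyond $0.9b$, and $\gamma=\min\{\beta(x),0.9b\}$ satisfies $I(x;\gamma,\lambda)\le Cn^2p(x)$. By (2) and (15),
$$\ell_t(x)\le Cn^2p(x)\,Q(t)/Q(f(x))\qquad\text{for }f(x)\le t\le t_1.$$
For $t>t_1$, Lemma 3 gives $\ell_t(x)\le2\ell_{t_1}(x)$. Hence $x$ is regular.

*Step 3: The set $S_\lambda$ is small.* Let $G$ have density proportional to $e^{-bf}$, and put $D=-\ln G(S_\lambda)$ and $\sigma=\sqrt\varepsilon$. We claim that $D\ge c_0n/\sigma$, and may assume $D\le n$.

Let $X$ have law $G$ conditioned on $S_\lambda$. Put $Y=X+\sqrt\sigma\,\xi$, with $\xi$ an independent standard Gaussian vector. Without the conditioning, the law of $X$ given $Y$ would be $G_Y^{b,1/\sigma}$. The chain rule and Talagrand's inequality therefore provide $X'$, with law $G_Y^{b,1/\sigma}$ given $Y$, such that $E|X-X'|^2\le2\sigma D$.

Let $F(x)=\int_0^1E\,\nabla f(x+\sqrt u\,Z)\,du$. This field is $L$-Lipschitz and satisfies $|F-\nabla f|\le C_0\sqrt n$. The heat equation gives $\operatorname{div}F=2\lambda g$. Integration by parts yields
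$$2\lambda Eg(X')=b\,E[F(X')\cdot\nabla f(X')]+\sigma^{-1}E[F(X')\cdot(X'-Y)].$$
Replace $X'$ by $X$ in all three expectations. We have $|\nabla g|\le C_0\sqrt n$. The $L^2$ norms of $F$ and $\nabla f$ at $X$ and $X'$, and that of $X-Y$, are at most $C_0\sigma\sqrt n$. So the total error is at most $C_0\sqrt{n\sigma D}$. After the replacement the last term vanishes, by independence of $\xi$. Thus
$$2\lambda Eg(X)\le b\,E|\nabla f(X)|^2+C_0n/\sigma+C_0\sqrt{n\sigma D}.$$
On $S_\lambda$, however, $2\lambda g-b|\nabla f|^2\ge0.2\,b|\nabla f|^2\ge c_0n$. The claim follows for large $\varepsilon$.

*Step 4: Summation.* Lemma 1 gives
$$\operatorname{vol}S_\lambda\le G(S_\lambda)\int e^{-b(f-t_2)}\le C_0n\,e^{-D}V(t_2).$$
By Lemma 2 and (6), $V(t_2)/Q(s-1)\le e^{C_0n/\varepsilon}$. There are $O(n)$ layers and $O(n)$ values of $\lambda(x)$, so
$$\nu(\mathcal I)\le Cn^3\exp\big(-c_0n/\sqrt\varepsilon+C_0n/\varepsilon\big).$$
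For large $\varepsilon$ this is at most $\Pi^{-3}$. ■

## VI. Convergence Time Analysis

*Theorem 6.1:* Fix $0<\alpha\le L$ and $\varepsilon>0$. Let the (1+1) EA with uniform mutation inside the ball of volume 1 start at distance $n$ and minimize a function satisfying $H$. Let $T$ be the hitting time of $\{f\le\varepsilon n\}$. For all large $n$ we have $cn\le\Lambda_0^*\le\Lambda_1^*\le Cn$, and the following hold, with constants depending only on $\alpha,L,\varepsilon$.

1) With probability at least $1-C/n$,
$$|\ln T-\Lambda_0^*|\le C\sqrt{n\ln n}.$$
2) The expected time satisfies
$$\ln E(T)\ge\Lambda_1^*-C\sqrt n\ln^2n.$$
3) If $\varepsilon\ge\varepsilon_0(\alpha,L)$, or if $f$ is a quadratic whose mean Hessian eigenvalue is at most twice the smallest, then also
$$\ln E(T)\le\Lambda_1^*+C\sqrt n\ln n.$$

*Proof:* The bounds on $\Lambda_i^*$ follow from Lemma 5 and (6). Let $\zeta_k$ be the waiting time at $X_k$. Then
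$$T=T_1+\sum_{k<\tau}\zeta_k\,1\{f(X_k)\le M_1n\}. \tag{16}$$

*Part 1.* With probability at least $1-C/n$, all of the following hold.

- $T_1\le ne^{\Lambda_0^*}$, $\tau\le n^2$ and $f(X_N)>M_1n$, by Lemma 6 and Markov's inequality.
- $f(X_k)-f(X_{k+1})\le C\ln n$ for all $k<\tau$, by Lemma 4.
- $n^{-3}\le\zeta_kp(X_k)\le n^3$ for all $k<\tau$, by the geometric law.
- $|\ln p(X_k)+\Lambda_0(f(X_k))|\le C\sqrt{n\ln n}$ for $N_0\le k<\tau$, by (5) and Proposition 2 applied at time $k-N_0$.

The last three statements use a union bound over $k<n^2$. On this event, (16) gives the upper bound on $\ln T$.

For the lower bound, choose $s\in[\varepsilon n,M_1n]$ with $\Lambda_0(s)\ge\Lambda_0^*-1$. Let $k$ be the last index with $f(X_k)>s$. Then $N\le k<\tau$ and $f(X_k)\le s+C\ln n$. By (4), $\ln\zeta_k\ge\Lambda_0^*-C\sqrt{n\ln n}$.

*Part 2.* Choose $s\in[\varepsilon n,M_1n]$ with $\Lambda_1(s)\ge\Lambda_1^*-1$. On the event above, the first point of the chain with fitness at most $s+2\sqrt n$ has fitness at least $s+\sqrt n$. This therefore happens with probability at least $1/2$. At such a point, $\Lambda_1$ is at least $\Lambda_1^*-C\sqrt n$ by Lemma 2. Apply the strong Markov property and Proposition 3. The waiting time counted there occurs above level $\varepsilon n$, so it is part of $T$.

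*Part 3.* The algorithm commutes with rotations, so a quadratic may be taken diagonal. By Lemma 7 or 8, Proposition 4 applies. Take expectations in (16). By (7), the terms with $k\le N$ contribute at most 1 in total. A term with $k>N$ contributes at most $P\{\tau>k-N\}\sup_{x\in W}E_x\Psi(X_N)$. Hence
$$E(T)\le e^{\Lambda_0^*}+1+E(\tau)\,e^{\Lambda_1^*+C\sqrt n\ln n},$$
and (7) completes the proof. ■

On quadratics, both exponents are determined by one scalar equation.

*Theorem 6.2:* Let $f(x)=\frac12\sum a_ix_i^2$ with all $a_i\in[\alpha,L]$. Let $m(\theta)$ be the harmonic mean of the numbers $a_i+2\theta$. Let $\theta\ge0$ be the least number with $m(\theta)-\theta\ge4\varepsilon n/r^2$, and put
$$u_i=\frac{a_i+\theta}{a_i+2\theta},\qquad\bar u=\frac1n\sum u_i.$$
Then
$$\Lambda_0^*=\frac12\sum_i\ln\frac{\bar u\,(a_i+\theta)}{4\pi e\,\varepsilon}+O(\sqrt{n\ln n}),$$
$$\Lambda_1^*-\Lambda_0^*=\frac12\sum_i\ln\frac{\bar u}{u_i}+O(\sqrt{n\ln n}).$$

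*Proof:* For $s\in[\varepsilon n,M_1n]$, define $\theta$ with $s$ in place of $\varepsilon n$. The Cauchy–Schwarz inequality gives $m'\ge2$, so $\theta$ is continuous and nondecreasing in $s$. Note that $\bar u=1-\theta/m$.

Put $\beta=n\bar u/(2s)$, and let $\Gamma$ be the Gaussian law with density proportional to
$$\exp\big(-\beta f(x)-\beta f(y)-\beta\theta|x-y|^2/2\big).$$
Under $\Gamma$ we have $Ef(X)=Ef(Y)=s$ and $E|X-Y|^2=4s/(m-\theta)\le r^2$, with equality if $\theta>0$. These are the optimality conditions for the three-parameter Chernoff bound on $Q(s)$, which is convex in its parameters. Its minimum is therefore attained at $(\beta,\beta,\beta\theta)$ and equals
$$\tilde Q=\prod_i\frac{2\pi e}{\beta\sqrt{a_i(a_i+2\theta)}}.$$
Apply Lemma 1 to $f(x)$, $f(y)$ and $|x-y|^2/2$. Halving all three thresholds divides the volume by at most $4^n$, so the inner product appearing in that lemma is $O(n)$. Hence $Q(s)\le\tilde Q\le Cn^3Q(s)$.

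Let $P$ be uniform on the pairs counted by $Q(s)$. Then $\Lambda_0(s)=-h_P(Y|X)$ and $dP/d\Gamma\le Cn^3$. By the chain rule, $E_PD(P_{Y|X}\|\Gamma_{Y|X})=O(\ln n)$.

The law $\Gamma_{Y|X}$ has independent coordinates with variances $1/(\beta(a_i+\theta))$. The squared standardized residual of $Y$ given $X$ is $\chi_n^2$ under $\Gamma$. By the density bound and the $\chi^2$ tails, its mean under $P$ is $n+O(\sqrt{n\ln n})$. Consequently,
$$\Lambda_0(s)=\frac12\sum\ln\frac{\beta(a_i+\theta)}{2\pi e}+O(\sqrt{n\ln n}). \tag{17}$$
Stirling's formula gives $\ln V(s)=\frac12\sum\ln\frac{2\pi e\bar u}{\beta a_i}+O(\ln n)$. Subtracting $\ln\tilde Q$ and (17) gives the stated difference at level $s$.

It remains to locate the suprema. The function $\Lambda_1$ is nonincreasing by Lemma 7. The main term of (17) decreases in $s$ while $\theta=0$. For $\theta>0$ we have $\beta=2n/(mr^2)$, and twice the derivative of the main term in $\theta$ is
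$$\sum\frac1{a_i+\theta}-\frac{nm'}m\le\sum\Big(\frac1{a_i+\theta}-\frac2{a_i+2\theta}\Big)<0.$$
So both suprema are attained at $s=\varepsilon n$, up to the stated error. ■

*Remark 1:* The setting of Theorem 1.1 corresponds to $a_i=2$ and $\varepsilon=1/(2\pi e)$. Then $\theta\to2$, and both the typical and the expected time are $(4/3+o(1))^{n/2}$. This agrees with the base of the upper bound computed in [1]. For the SPHERE alone the process is one-dimensional, and simpler methods apply.

*Remark 2:* The gap $\Lambda_1^*-\Lambda_0^*$ compares the arithmetic and geometric means of the $u_i$. It is linear in $n$ whenever $\theta$ and the variance of the eigenvalues stay bounded away from zero. For example, let half of the $a_i$ equal 1 and half equal 3, and take $\varepsilon=11/(32\pi e)$. Then $\theta\to1$, and all three parts of Theorem 6.1 apply:
$$T^{2/n}\to\frac{16\sqrt2}{15}\approx1.5085\ \text{ in probability},\qquad E(T)^{2/n}\to\frac{88\sqrt{15}}{225}\approx1.5148.$$
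With probability tending to one, the run is exponentially shorter than its expectation.

## VII. Conclusion

On smooth strongly convex functions with bounded condition number, at distance of order $\sqrt n$, the successful iterations of the (1+1) EA follow the stationary law of the speedy walk in the current level set, up to a logarithmic error in relative entropy. This determines the exponent of the typical hitting time on the whole class. It also determines the exponent of the expected time for large enough targets, and for every fixed $\varepsilon$ on the quadratics of Lemma 7. The two exponents agree on the SPHERE but can differ on ellipsoids, so even an exact expected runtime need not describe a typical run.

Two questions remain open. We have not shown that the lower bound $\Lambda_1^*$ on the expectation is sharp for $\varepsilon<\varepsilon_0$ outside the quadratics of Lemma 7. We also do not treat condition numbers that grow with $n$.
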